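\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Nie}{\mathcal{N}_i^e}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\thmtitle}[1]{\textit{(\textbf{#1}.)}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Opinion Dynamics with a Resource Penalty: A Short Proof of
Exponential Stability under Weak Antagonism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

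\begin{abstract}
Wankhede, Mandal, Mart\'inez and Tallapragada used contraction theory
to prove that their opinion dynamics with a resource penalty has a
unique, globally exponentially stable equilibrium when antagonistic
relations are weak. We give a two-paragraph proof of this theorem under
the same hypotheses. We maximize the exponentially weighted gap between
two solutions over agents and time together, and check the sign of one
scalar derivative. Comparing a solution with its own time shift then
produces the equilibrium. Beyond calculus, only local existence and
continuation of solutions are used. A change of weight shows that the
equilibrium remains unique and globally asymptotically stable when
equality is allowed in the weak antagonism condition, although
exponential stability may then fail.
\end{abstract}

\begin{IEEEkeywords}
Opinion dynamics, Signed networks, Exponential stability, Maximum
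principle.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{odels} of opinion formation are used to predict where
a group will settle, and whether the outcome depends on where it began.
In the model of Wankhede, Mandal, Mart\'inez and
Tallapragada~\cite{WMMT}, each agent is attracted to a private
preference and to its friends, repelled by its enemies, and penalized
for large opinions according to its resources. Their central
result~\cite[Theorem~4.3]{WMMT} assumes \emph{weak antagonistic
relations}: each agent's stubbornness exceeds twice the total weight of
its enemies. It states that there is then exactly one equilibrium, and
that this equilibrium is globally exponentially stable. Their results
on uniqueness of the Nash equilibrium, convergence to consensus and
prices of anarchy build on this theorem. Our aim is to prove it with as
little machinery as possible.

\subsubsection*{Literature Review}

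The only proof for this model that we know of is the one
in~\cite{WMMT}. It takes an invariant convex set from an ultimate
boundedness theorem, bounds the logarithmic norm of the Jacobian, and
invokes the equilibrium theorem for contracting systems~\cite{Bullo}.
The invariant set can be taken to be $\R^n$, so the substance lies in
the invoked theorem. Its usual proof averages the Jacobian between two
solutions, derives and integrates a differential inequality for their
nonsmooth distance, applies Banach's theorem to the flow, and checks
that the fixed point is an equilibrium. The sequel~\cite{WMMT2} uses
variational inequalities, but concerns a different model with hard
constraints and undirected networks.

Several other arguments could be adapted to the problem.
Reference~\cite{DJB} replaces the Jacobian by a one-sided Lipschitz
condition, and handles the maximum norm with Dini derivatives and
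nonsmooth comparison lemmas. A recent treatment of Michaelis--Menten
networks~\cite{Sontag} uses Brouwer's theorem for existence, and Dini
derivatives and an averaged Jacobian for the rate. The note~\cite{CA}
deduces exponential decay of the velocity from the logarithmic norm,
and obtains the equilibrium from global invertibility of the vector
field. Closest to our argument is the method of T.~Chen and
coauthors for neural networks~\cite{ChenAmari,LiuChen}, from which we
take the idea of finding the equilibrium by integrating a decaying
velocity. In~\cite{LiuChen}, the decay comes from differentiating a
weighted maximum norm of the velocity, and uniqueness is treated
afterwards.

Our other ingredients are classical as well. Inspecting a largest
coordinate is the usual way to exploit diagonal dominance, and our
inequality~\eqref{eq:key} is a form of the $\ell_\infty$ one-sided
Lipschitz condition of~\cite{DJB}. Maximizing over space and time is
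how the weak parabolic maximum principle is proved~\cite{PW}. Bounding
the velocity through a time shift is standard for contraction
semigroups~\cite{Brezis}. That superlinear damping and a maximum
principle give bounds independent of the initial condition is well
known for reaction--diffusion equations; see, for example,~\cite{MW}.
What we contribute is a combination of these ideas in which the
technical steps of the arguments above are no longer needed.

\subsubsection*{Contributions}

\begin{enumerate}
\item We prove~\cite[Theorem~4.3]{WMMT} in full, for every directed
signed network with weak antagonistic relations, with an explicit
rate. The proof uses no Jacobian, logarithmic norm, derivative of a
norm, Gr\"onwall-type lemma or invariant set. It finds the equilibrium
without a fixed point theorem, and it relies on no result
of~\cite{WMMT}.

\item When the weak antagonism inequalities are only required to hold
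non-strictly, we show that there is still a unique equilibrium, and
that it attracts all solutions at rate $O(t^{-1/2})$ uniformly in the
initial condition. A two-agent example shows that neither the two rates
nor the factor two in the condition can be improved in general.
\end{enumerate}

\subsubsection*{Notation}

Vectors are written in bold, and $\|\bz\| := \max_i |z_i|$ is the only
norm used. Derivatives at the endpoints of an interval are one-sided.

\subsubsection*{Organization of the paper}

Section~\ref{sec:prelim} states the one result that we quote, and
Section~\ref{sec:model} recalls the model. The whole proof of the main
theorem is in Section~\ref{sec:asymptotic}.
Section~\ref{sec:nash} draws the consequence for Nash equilibria, and
Section~\ref{sec:conclusions} concludes. The appendix proves the
extension to the non-strict case.

\section{Preliminaries}\label{sec:prelim}

Consider $\dot\bz = \bff(\bz)$, where $\bff:\R^n\to\R^n$ is
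continuously differentiable.

\begin{define}\thmtitle{Global exponential stability}
An equilibrium $\bz^*$ is \emph{globally exponentially stable} if there
are $c,\lambda>0$ such that every solution exists for all $t\ge0$ and
satisfies $\|\bz(t)-\bz^*\|\le c\,e^{-\lambda t}\|\bz(0)-\bz^*\|$.
\end{define}

A different choice of norm changes only $c$. The following textbook
fact is all that we need from the theory of differential equations.

\begin{theorem}\label{thm:ode}
\thmtitle{Local existence and continuation}
\cite[Section~3.1]{Khalil}
Each initial condition determines a unique solution on a maximal
interval $[0,\omega)$, where $0<\omega\le\infty$. If this solution is
bounded, then $\omega=\infty$.
\end{theorem}

\section{Modeling and Problem Setup}\label{sec:model}

We follow the model and notation of~\cite{WMMT}.

\subsubsection*{Opinions and Utility Functions}

Agent $i\in\V:=\{1,\dots,n\}$ holds an opinion $z_i\in\R$ and has
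utility
\begin{equation}\label{eq:utility}
U_i(\bz) = -\frac{w_i}{2}(z_i-p_i)^2
 -\sum_{k\in\V}\frac{a_{ik}}{2}(z_k-z_i)^2-\frac{z_i^4}{4r_i}.
\end{equation}
Here $p_i$ is its preference, $w_i$ its stubbornness, $r_i$ its
resources, and $a_{ik}$ the influence of agent $k$ on it. Its set of
\emph{enemies} is $\Nie:=\{k\neq i \mid a_{ik}<0\}$. The next
assumption is in force throughout.

\smallskip
\textbf{(SA1)} \thmtitle{Parameters} For all $i,k\in\V$, the numbers
$p_i,a_{ik}\in\R$ and $w_i,r_i>0$ are constants.

\subsubsection*{Opinion Dynamics}

Each agent moves with velocity $f_i:=\partial U_i/\partial z_i$, that
is,
\begin{equation}\label{eq:dyn}
\dot z_i = -w_i(z_i-p_i)+\sum_{k\in\V}a_{ik}(z_k-z_i)
 -\frac{z_i^3}{r_i}.
\end{equation}
Let $\E:=\{\bz\in\R^n\mid\bff(\bz)=\mathbf{0}\}$ be the set of
equilibria, and define the \emph{margin}
\begin{equation}\label{eq:alpha}
\alpha := \min_{i\in\V}\Big(w_i-2\sum_{k\in\Nie}|a_{ik}|\Big).
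\end{equation}
The hypothesis of~\cite[Theorem~4.3]{WMMT} is exactly the following.

\smallskip
\textbf{(A2)} \thmtitle{Weak antagonistic relations} $\alpha>0$.

\subsubsection*{Objective}

We seek to show that, under (A2), $\E$ consists of a single globally
exponentially stable point. No symmetry or connectivity of the network
is assumed.

\section{Asymptotic Behavior of Opinions}\label{sec:asymptotic}

We begin by comparing two solutions. The sign of $\alpha$ plays no role
in this step.

\begin{lemma}\label{lem:gap}\thmtitle{Gap between two solutions}
If $\bx$ and $\by$ solve~\eqref{eq:dyn} on $[0,T]$, then
\[
\|\bx(T)-\by(T)\|\le e^{-\alpha T}\|\bx(0)-\by(0)\|.
\]
\end{lemma}

\begin{proof}
Let $\bu:=\bx-\by$, and choose $(i,t)\in\V\times[0,T]$ to maximize
$e^{\alpha t}|u_i(t)|$. If the claim fails, the maximum exceeds
$\|\bu(0)\|$. Then $t>0$ and, after exchanging $\bx$ and $\by$ if
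necessary, $u_i(t)=\|\bu(t)\|>0$. At time $t$ we have
$-2u_i\le u_k-u_i\le0$ for all $k$. So $a_{ik}(u_k-u_i)$ is at most
$2|a_{ik}|u_i$ if $k\in\Nie$, and at most $0$ otherwise. Hence, at time
$t$,
\begin{align}
\dot u_i &= -w_iu_i+\sum_{k\in\V}a_{ik}(u_k-u_i)
   -\frac{x_i^3-y_i^3}{r_i}\notag\\
 &\le -\alpha u_i-\frac{x_i^3-y_i^3}{r_i}\;<\;-\alpha u_i,
 \label{eq:key}
\end{align}
because $x_i>y_i$. Thus $s\mapsto e^{\alpha s}u_i(s)$ has a negative
derivative at $t>0$, so it was larger just before $t$. This contradicts
the choice of $(i,t)$.
\end{proof}

The main theorem follows by comparing a solution first with its own
time shift, and then with a constant solution.

\begin{theorem}\label{thm:main}
\thmtitle{Unique globally exponentially stable equilibrium}
Suppose (A2) holds. Then~\eqref{eq:dyn} has exactly one equilibrium
$\bz^*$. Every solution exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:ges}
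\|\bz(t)-\bz^*\|\le e^{-\alpha t}\|\bz(0)-\bz^*\|.
\end{equation}
\end{theorem}

\begin{proof}
Let $\bz$ be any solution, with maximal interval $[0,\omega)$. For
$0\le t<t+h<\omega$, Lemma~\ref{lem:gap} applied to $\bz(\cdot+h)$ and
$\bz$ gives
$\|\bz(t+h)-\bz(t)\|\le e^{-\alpha t}\|\bz(h)-\bz(0)\|$.
Divide by $h$ and let $h\downarrow0$ to get
\begin{equation}\label{eq:speed}
\|\dot\bz(t)\|\le e^{-\alpha t}\|\dot\bz(0)\|.
\end{equation}
Since $\alpha>0$, the speed is integrable on $[0,\omega)$. Hence $\bz$
is bounded, $\omega=\infty$ by Theorem~\ref{thm:ode}, and $\bz(t)$
tends to a limit $\bz^*$. By continuity and~\eqref{eq:speed},
$\bff(\bz^*)=\lim_{t\to\infty}\dot\bz(t)=\mathbf{0}$. Fix one such
equilibrium $\bz^*$. Lemma~\ref{lem:gap} with $\by\equiv\bz^*$
gives~\eqref{eq:ges} for every solution. In particular, every constant
solution equals $\bz^*$.
\end{proof}

This completes the proof of~\cite[Theorem~4.3]{WMMT}.
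Estimates~\eqref{eq:ges} and~\eqref{eq:speed} also give the exponential
decay of $\|\bz-\bz^*\|$ and $\|\bff(\bz)\|$, the two Lyapunov
functions that contraction theory supplies.

\begin{remark}\thmtitle{On the steps that disappear}
Three choices account for the brevity of the proof.

First, we maximize over time as well as over agents. Maximizing over
agents alone leaves the function $\|\bu(t)\|$, which can have corners
where the leading agent changes. One then needs a rule for
differentiating it and a lemma for integrating the resulting
inequality. Here one smooth function is differentiated at one instant,
and ties between agents do not matter.

Second, we compare solutions instead of linearizing. The cubic is
strictly increasing, which makes~\eqref{eq:key} strict at the exact
rate $\alpha$. The $\varepsilon$-perturbation customary in maximum
principles is therefore unnecessary. The Jacobian loses this
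strictness, since $3z_i^2/r_i$ vanishes at $z_i=0$.

Third, Lemma~\ref{lem:gap} concerns a finite interval and presupposes
neither an ultimate bound nor an equilibrium. So the same estimate
yields global existence of solutions, existence and uniqueness of the
equilibrium, and stability. \hfill$\bullet$
\end{remark}

\subsubsection*{Convergence of opinions under the non-strict condition}

Nothing below is needed for Theorem~\ref{thm:main}. So far we have used
only the sign of the cubic term in~\eqref{eq:key}. Using its size, with
the weight $\sqrt{t}$ in place of $e^{\alpha t}$, also covers
$\alpha=0$, which (A2) excludes (proof in the appendix).

\begin{proposition}\label{prop:border}
\thmtitle{Uniform convergence for a non-negative margin}
Suppose $\alpha\ge0$, and let $\bar r:=\max_i r_i$.
Then~\eqref{eq:dyn} has exactly one equilibrium $\bz^*$. Every solution
exists for all $t\ge0$ and satisfies, for $t>0$,
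\[
\|\bz(t)-\bz^*\|\le
\min\big\{\|\bz(0)-\bz^*\|,\ \sqrt{2\bar r/t}\,\big\}.
\]
In particular, $\bz^*$ is globally asymptotically stable.
\end{proposition}

\begin{example}\thmtitle{Two mutual enemies}
Let $n=2$, $a_{12}=a_{21}=-a<0$, and $w_i=w$, $r_i=r$, $p_i=0$ for both
agents, so that $\alpha=w-2a$. Then $\bz=(\xi,-\xi)$
solves~\eqref{eq:dyn} whenever
\[
\dot\xi=-\alpha\xi-\xi^3/r .
\]
If $\alpha>0$ and $\xi(0)\ne0$, then $\dot\xi/\xi\to-\alpha$, so the
rate in~\eqref{eq:ges} cannot be increased. If $\alpha=0$, then
$\xi(t)=\xi(0)\,(1+2\xi(0)^2t/r)^{-1/2}$. Exponential stability fails,
and the order $t^{-1/2}$ is attained. If $\alpha<0$, then $\xi=0$ and
$\xi=\pm\sqrt{-\alpha r}$ give three equilibria. Thus no smaller
constant can replace the factor $2$ in~\eqref{eq:alpha} for all
networks. \hfill$\bullet$
\end{example}

\section{Nash Equilibria}\label{sec:nash}

A profile $\bz$ is a \emph{Nash equilibrium} if each $z_i$ maximizes
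$U_i$ when the other opinions are held fixed. For completeness, we
transfer the results above to the game by the concavity argument
of~\cite{WMMT}, where uniqueness is obtained for $\alpha>0$.

\begin{corollary}\thmtitle{Uniqueness of the Nash equilibrium}
If $\alpha\ge0$, then the equilibrium $\bz^*$ of~\eqref{eq:dyn} is the
only Nash equilibrium for the utilities~\eqref{eq:utility}.
\end{corollary}

\begin{proof}
Since $\sum_{k\in\Nie}|a_{ik}|\le w_i/2$, we have
\[
\frac{\partial^2U_i}{\partial z_i^2}
=-w_i-\sum_{k\ne i}a_{ik}-\frac{3z_i^2}{r_i}\le-\frac{w_i}{2}<0 .
\]
So $z_i$ is a best response exactly when $f_i(\bz)=0$. The set of Nash
equilibria is therefore $\E$, which is $\{\bz^*\}$ by
Proposition~\ref{prop:border}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Under weak antagonistic relations, the existence, uniqueness and global
exponential stability of the equilibrium in~\cite{WMMT} all follow from
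the sign of one derivative at a maximum over agents and time. With a
different weight, the same computation gives uniqueness and uniform
algebraic convergence when the margin is zero. For a negative margin
uniqueness can fail, and our argument does not determine which such
networks retain it.

\appendix[Proof of Proposition~\ref{prop:border}]

Let $\bx,\by$ solve~\eqref{eq:dyn} on $[0,T]$ with $T>0$, and let
$\bu:=\bx-\by$. Choose $(i,t)\in\V\times[0,T]$ to maximize
$\sqrt{t}\,|u_i(t)|$. If the maximum is positive, then $t>0$ and we may
assume $u_i(t)=\|\bu(t)\|>0$. This is all that the derivation
of~\eqref{eq:key} used, so~\eqref{eq:key} holds at time $t$. At that
time we also have
\[
4(x_i^3-y_i^3)=u_i^3+3u_i(x_i+y_i)^2\ge u_i^3 .
\]
By maximality, the left derivative of $s\mapsto\sqrt{s}\,u_i(s)$ at $t$
is non-negative. Since $\alpha\ge0$, it follows that
\[
0\le\dot u_i+\frac{u_i}{2t}\le-\frac{u_i^3}{4\bar r}+\frac{u_i}{2t},
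\]
that is, $t\,u_i(t)^2\le2\bar r$. In all cases the maximum is thus at
most $\sqrt{2\bar r}$, and so
\begin{equation}\label{eq:uniform}
\|\bx(T)-\by(T)\|\le\sqrt{2\bar r/T}.
\end{equation}

Now let $\bz$ be any solution, with maximal interval $[0,\omega)$.
Applying~\eqref{eq:uniform} to $\bz(\cdot+h)$ and $\bz$ gives
\[
\|\bz(t+h)-\bz(t)\|\le\sqrt{2\bar r/t},\qquad 0<t<t+h<\omega .
\]
Fixing $t$ shows that $\bz$ is bounded, so $\omega=\infty$. By the
Cauchy criterion, $\bz(t)$ then has a limit $\bz^*$, and
\begin{align*}
\bff(\bz^*)&=\lim_{t\to\infty}\int_t^{t+1}\bff(\bz(s))\,ds\\
&=\lim_{t\to\infty}\big[\bz(t+1)-\bz(t)\big]=\mathbf{0}.
\end{align*}
Fix one such $\bz^*$. With $\by\equiv\bz^*$, Lemma~\ref{lem:gap}
and~\eqref{eq:uniform} give the two claimed bounds for every solution.
The second bound forces every constant solution to equal $\bz^*$.
\hfill$\blacksquare$

\end{document}
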